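# Inspection design without information avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

When the components of a system have different owners, a free public inspection can leave some of them worse off, because it changes who is willing to pay for repairs. Balcan, Pozzi and Sharma [BPS24] proposed subsidies as a remedy, computed them for two agents, and showed that optimizing them is NP-hard in general. The inspection itself is fixed in that work. We ask which inspections need no remedy in the first place.

We answer this for every coherent system and every set of inspected components. Call an inspection *safe* if, whatever the repair costs and failure probabilities, every prior equilibrium can be followed by posterior equilibria that leave no agent worse off in expectation. Inspecting everything is always safe. A partial inspection is safe exactly when the inspected components form a subsystem in series or in parallel with the rest, and the minimal cuts of the rest are the root-to-leaf paths of a forest. For safe inspections, an arbitrarily small payment enforces the good equilibria. Every other inspection can hurt an agent even when all equilibria are unique. We also give exact characterizations for globally optimal equilibria and for imperfect tests.

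## 1 Introduction

A single decision maker never loses from free information, but members of a group can. Consider a water network whose pumps and pipes belong to different authorities. A report that one pipe is broken may convince the owner of a pump that a planned repair is no longer worthwhile. Everyone who relied on that repair then has a reason to oppose the inspection.

A central agent can answer such opposition with money, as studied in [BPS24]. Often it also decides *what is inspected*, and it may know the layout of the system much better than the costs and failure rates. Can it tell from the layout alone which inspections nobody has a reason to avoid?

**Games studied.** We use the component maintenance and inspection games of [LBBP21, BPS24]. Each agent owns a binary component and may repair it at a private cost, and all agents suffer if the system fails. The states of a chosen set of components are announced before the agents act.

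**Summary of contributions.** Our results hold for any number of agents.

- (a) We characterize the safe inspections (Theorem 3.1). The same condition determines when an inspection is harmless under unique equilibria, when it need not lower reliability, and when a vanishing subsidy removes information avoidance.
- (b) Full inspection is safe in every system. In many systems, including $k$-out-of-$n$ systems with $1<k<n$, no partial inspection is safe. Given the minimal cuts, a smallest safe extension of any inspection can be found in polynomial time (Section 3.3).
- (c) If the agents always play a socially best equilibrium, the guarantee survives only for parallel systems and for series arrangements of parallel stages inspected in whole stages (Theorem 4.1).
- (d) We characterize the safe inspections with imperfect tests. In particular, a test that can miss a fault is never safe for two or more agents (Theorem 4.2).

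### 1.1 Related Work

**Component maintenance games.** Reliability as a public good was studied in [Hau02, Var04]. The closest work is that of Lin, Balcan, Blum and Pozzi [LBBP21, LBBP23], who introduced the inspection game, considered both global and local equilibria, and exhibited information avoidance in small systems. They showed that the expected Value of Information is non-negative in the two-agent series game under global equilibria (see [BPS24, Theorem 2.5]). Theorem 4.1 determines exactly how far this extends. The hardness results of [BPS24] concern the optimal subsidy for given parameters, whereas our guarantees hold for all parameters. We know of no earlier characterization for these games.

**Value of Information.** That public information can be harmful goes back to Hirshleifer [Hir71], and [BGSZ03] relate its value to the presence of common interests. Our question is modeled on topological characterizations in nonatomic routing, namely of the networks immune to the informational Braess paradox [AMMO18] and of those in which full revelation is optimal [GHKK22]. Here the answer depends on both the system and the part revealed, and we protect each agent separately.

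**Central agent selecting equilibria.** Promises that need not be paid in equilibrium are a known way to select an equilibrium [DS83, MT04]. Our subsidy scheme uses this idea. The new step is to show that a suitable equilibrium exists and that subsidizing repairs alone makes it unique.

## 2 Notation, setup and motivating examples

Let $N$ be a set of $n$ agents, where agent $i$ owns component $i$. We identify a state with the set $X\subseteq N$ of working components. We write $x_i$ for the indicator of $i\in X$, and $X+i$ and $X-i$ for adding and removing an element. The system is a function $\phi:2^N\to\{0,1\}$. We assume it is *coherent*, meaning monotone and dependent on every component.

*Component maintenance game.* An *instance* specifies repair costs $C_i>0$ and probabilities $p_i=1-q_i\in[0,1]$ with which the components work, independently. If the agents in $A$ repair, the failure probability, the cost of agent $i$, and the gain from the repair by $i\in A$ are
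$$F(A)=\Pr[\phi(X\cup A)=0],\qquad l_i(A)=C_i\,\mathbb I[i\in A]+F(A),\qquad \Delta_i(A)=F(A-i)-F(A).$$
The set $A$ is a (pure Nash) *equilibrium* if $C_i\le\Delta_i(A)$ for $i\in A$ and $C_j\ge\Delta_j(A+j)$ for $j\notin A$. It is *global* if it minimizes the social cost $\sum_i l_i$ among equilibria. An agent with $C_i>1$ never repairs.

A *completion* of $A$ is a set $B\supseteq A$ at which no agent outside $A$ wants to deviate. Completions exist: minimize the potential [MS96] $F(B)+\sum_{i\in B}C_i$ over $B\supseteq A$.

*Component inspection game.* An *inspection* is a nonempty set $T\subseteq N$, and $U=N\setminus T$ is the uninspected part. The *outcome* $Y=X\cap T$ is announced. We write $F^Y,l_i^Y,\Delta_i^Y$ for the quantities in the posterior game. Their averages over $Y$ are $F,l_i,\Delta_i$.

**Definition 1 (Safe inspection).** Given a prior equilibrium $S$ and posterior equilibria $(S_Y)$, the expected Value of Information of agent $i$ is
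$$\mathrm{VoI}_i=l_i(S)-\mathbb E_Y\, l_i^Y(S_Y).$$
The inspection is *safe* if, for every instance and every prior equilibrium, some posterior equilibria give $\mathrm{VoI}_i\ge0$ for all $i$.

The main criterion of [BPS24] compares costs outcome by outcome, under the worst choice of equilibria. That is too demanding for a guarantee over all instances. Bad news hurts even a lone agent, and a switch between equilibria can hurt when nothing is learned. We therefore use their expected version, which governs the decision to inspect, and leave equilibrium selection to a subsidy.

**Definition 2 (Subsidy scheme).** A scheme, conditional on inspection, pays agent $i$ an amount $\mathrm{subs}_i^Y(A)\ge0$ that is zero unless $i\in A$. Payments are deducted from posterior costs, including in $\mathrm{VoI}_i$.

*Paths and cuts* [BP75]. A set $P$ is a *path* if $\phi(P)=1$, and $K$ is a *cut* if $\phi(N\setminus K)=0$. A set is a path exactly when it meets every minimal cut. If $K$ is a minimal cut and $i\in K$, then $(N\setminus K)+i$ contains a minimal path, and this path meets $K$ exactly in $i$.

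A set *crosses* if it meets both $T$ and $U$. When $U\neq\emptyset$, we can write $\phi=f\wedge g$, with $f$ a system on $T$ and $g$ a system on $U$, exactly when no minimal cut crosses. Likewise $\phi=f\vee g$ exactly when no minimal path crosses. In these two cases let $\nu=1$ and $\nu=0$ respectively, so that each subsystem matters only when the other has value $\nu$. Finally, $i$ is *critical* at $X$ if $\phi(X)=0$ and $\phi(X+i)=1$.

**Definition 3 (Backup hierarchy).** Component $a$ *covers* $b$ if every minimal cut containing $b$ contains $a$. In that case $b$ is irrelevant whenever $a$ works. A system is a *backup hierarchy* if, of any two components sharing a minimal cut, one covers the other.

**Proposition 2.1.** *The backup hierarchies are the systems built from single components by two operations: connecting two disjoint systems in series, and connecting one new component in parallel with a system. Equivalently, their minimal cuts are the root-to-leaf paths of a rooted forest.*

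*Proof.* Both operations preserve Definition 3. Conversely, in a hierarchy the families $\mathcal K_a$ of minimal cuts containing $a$ are pairwise nested or disjoint. Take a maximal one. If it contains every minimal cut, then $a$ is the only component or is in parallel with the rest. Otherwise its cuts share no component with the other minimal cuts, and the system splits in series. The pieces are again hierarchies, so induction applies. On forests, the two operations are disjoint union and adding a common root. ∎

### 2.1 Motivating examples for how inspection can hurt

**Example 1 (A repair is abandoned).** Let $\phi=x_a\wedge(x_t\vee x_u)$, with $(p_a,p_t,p_u)=(0,0.4,0.5)$, $C_a=0.65$ and $C_t=C_u=2$. Agent $a$ gains $0.7$ from repairing, and does so. If $t$ alone is inspected and found broken, the gain drops to $0.5$ and $a$ gives up. All equilibria are unique, and the expected costs are as follows.

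| Inspected | Agent $a$ | Agents $t$ and $u$ |
|---|---|---|
| nothing | 0.95 | 0.3 |
| $t$ | 0.86 | 0.6 |
| $t$ and $u$ | 0.755 | 0.3 |

Now replace $a$ by $m$ copies in series, set $C_t=C_u=m+1$, and start from the equilibrium in which all copies repair. Making the inspection of $t$ acceptable to $u$ takes an expected subsidy of at least $0.09m$. Indeed, inducing $t$ or $u$ to repair in some outcome costs at least $0.4m$ in expectation. Otherwise every copy must repair when $t$ is broken, which has probability $0.6$ and requires $0.15$ per copy. Inspecting one more component replaces this subsidy entirely.

**Example 2 (A repair is crowded out).** Let $\phi=x_t\wedge((x_a\wedge x_v)\vee(x_b\wedge x_w))$, with $p_a=p_b=0$ and $(p_t,p_v,p_w)=(0.4,0.5,0.75)$. Let $C_a=0.15$, $C_b=0.35$, and all other costs be $2$. The only prior equilibrium is $\{a\}$. If $t$ is found working, repair becomes dominant for $b$, and $a$ stops repairing. The expected cost of $b$ rises from $0.8$ to $0.84$.

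We will see that every unsafe inspection admits one of these two effects.

## 3 Characterization of Safe Inspections

Call $(\phi,T)$ *structured* if $T=N$, or if $\phi=f\wedge g$ or $\phi=f\vee g$, where $f$ is any system on $T$ and $g$ is a backup hierarchy on $U$.

**Theorem 3.1.** *For a coherent system $\phi$ and an inspection $T$, the following are equivalent.*

1. *$(\phi,T)$ is structured.*
2. *$T$ is safe.*
3. *In every instance whose prior and posterior games have unique equilibria, $\mathrm{VoI}_i\ge0$ for all $i$.*
4. *For every instance and prior equilibrium $S$, some posterior equilibria satisfy $\mathbb E_YF^Y(S_Y)\le F(S)$.*
5. *For every instance, prior equilibrium and $\epsilon>0$, some subsidy scheme gives each posterior game a unique equilibrium, pays at most $\epsilon$ in total there, and makes $\mathrm{VoI}_i\ge0$ for all $i$.*

### 3.1 Structured inspections are safe

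The idea is to force the previous repairers to continue, let the other agents respond, and then discard useless repairs. We must show that the surviving repairs no longer need to be forced.

For $i\in A$, define
$$E_i(Y,A)=\{Z\subseteq U:\ \phi(Y\cup Z\cup A)=1,\ \ \phi(Y\cup Z\cup(A-i))=0\}.$$
By independence, $\Delta_i^Y(A)=\Pr[X\cap U\in E_i(Y,A)]$. Call $D$ *lean* at $Y$ if $E_i(Y,D)\ne\emptyset$ for all $i\in D$.

**Lemma 3.2.** *Let $(\phi,T)$ be structured, let $D$ be lean at $Y$, and let $i\in D$. If $i$ is critical at $Y'\cup Z$, where $Y'\subseteq T$ and $Z\subseteq U$, then $Z\in E_i(Y,D)$.*

*Proof.* If $T=N$, the only possible $Z$ is empty, and the claim is leanness. Otherwise write $D_T=D\cap T$ and $D_U=D\cap U$.

Suppose $i\in T$. Criticality gives $g(Z)=\nu$. Leanness gives $f(Y\cup D_T)=1$ and $f(Y\cup(D_T-i))=0$. It remains to show $g(Z\cup D_U)=\nu$. In the series case this is monotonicity. In the parallel case, $f(Y\cup D_T)=1$ makes all repairs in $U$ useless, so $D_U=\emptyset$.

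Suppose $i\in U$. Leanness gives $f(Y\cup D_T)=\nu$. Criticality gives $g(Z)=0$ and $g(Z+i)=1$. Hence $g(Z\cup D_U)=1$, and some minimal cut $K$ of $g$ avoids $Z$ and contains $i$. If $K$ contained another $j\in D$, one of $i,j$ would cover the other, contradicting leanness. So $K$ avoids $Z\cup(D_U-i)$, and $g$ is zero on that set. ∎

Say that $D$ *improves on* $A$ at $Y$ if $F^Y(D)\le F^Y(A)$ and $l_i^Y(D)\le l_i^Y(A)$ for all $i$. Call $A$ *supported* if each $i\in A$ has $C_i\le\Delta_i^{Y'}(A)$ for some $Y'\subseteq T$. Posterior equilibria are supported, and so are prior equilibria, by averaging.

**Lemma 3.3.** *Let $(\phi,T)$ be structured, let $A$ be supported, and let $B$ be a completion of $A$ in the posterior game at $Y$. That game has an equilibrium $D$ that improves on $A$ and satisfies $F^Y(D)=F^Y(B)$.*

*Proof.* Choose a minimal $D\subseteq B$ such that $\phi(Y\cup Z\cup D)=\phi(Y\cup Z\cup B)$ for all $Z\subseteq U$. Then $D$ is lean and $F^Y(D)=F^Y(B)\le F^Y(A)$. We check the three kinds of agents.

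*Case 1: $i\in D\cap A$.* The cost of $i$ does not increase. For the equilibrium condition it suffices to show $E_i(Y',A)\subseteq E_i(Y,D)$ for all $Y'$, since $A$ is supported. Let $Z\in E_i(Y',A)$. Then $i$ is critical at $Y'\cup Z\cup(A-i)$. Let $Z'$ be the part of this state in $U$, so that $Z\subseteq Z'\subseteq Z\cup B$. Lemma 3.2 gives $Z'\in E_i(Y,D)$. Therefore
$$\phi(Y\cup Z\cup(D-i))\le\phi(Y\cup Z'\cup(D-i))=0,$$
$$\phi(Y\cup Z\cup D)=\phi(Y\cup Z\cup B)\ge\phi(Y\cup Z'\cup D)=1.$$

*Case 2: $i\in D\setminus A$.* Since $B$ is a completion and $D-i\subseteq B-i$, we have $C_i\le\Delta_i^Y(B)\le\Delta_i^Y(D)$. Also
$$l_i^Y(D)=C_i+F^Y(B)\le F^Y(B-i)\le F^Y(A)=l_i^Y(A).$$

*Case 3: $i\notin D$.* The cost of $i$ does not increase. Its gain from repairing is at most $F^Y(B)-F^Y(B+i)$, which is zero if $i\in B$ and at most $C_i$ otherwise. ∎

### 3.2 All other inspections are unsafe

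The first lemma abstracts Example 1. It applies to any public signal with finitely many outcomes.

**Lemma 3.4.** *Suppose that for some prior, some agent $i$ and some outcome $Y$ of positive probability, $0<\Delta_i^Y(\{i\})<\Delta_i(\{i\})$. Then for some costs all equilibria are unique, the inspection strictly raises the expected failure probability, and every agent other than $i$ has negative VoI.*

*Proof.* Give the other agents cost $2$. Choose $C_i$ strictly between the two gains and different from every posterior gain. Agent $i$ repairs in the prior game but not at $Y$. The posterior failure probability is thus at least $F^{Y'}(\{i\})$ at each outcome $Y'$, and strictly larger at $Y$. The other agents' costs equal the failure probability. ∎

The absence of this effect forces the system to decompose.

**Lemma 3.5.** *Let $T\ne N$. Suppose that whenever a component is critical at both $Y\cup Z$ and $Y'\cup Z'$, where $Y,Y'\subseteq T$ and $Z,Z'\subseteq U$, it is also critical at $Y'\cup Z$. Then no minimal path crosses or no minimal cut crosses.*

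*Proof.* Component $i$ is critical at $P-i$ for each minimal path $P\ni i$, and at $N\setminus K$ for each minimal cut $K\ni i$. The hypothesis therefore gives two exchange rules.

- (P) If minimal paths $P,P'$ intersect, then $(P\cap T)\cup(P'\cap U)$ is a path.
- (K) If minimal cuts $K,K'$ intersect, then $(K\cap T)\cup(K'\cap U)$ is a cut.

Suppose a minimal path $P_0$ and a minimal cut $K$ both cross. They share a component $i$. The rules are symmetric in $T$ and $U$, so assume $i\in T$. Pick $v\in K\cap U$, and minimal paths $P,Q$ with $P\cap K=\{i\}$ and $Q\cap K=\{v\}$.

If $P\subseteq T$, rule (P) would make $P_0\cap T$ a path, contradicting minimality. So $P$ crosses, and $P\cap T$ is not a path. Put
$$W=(P\cap T)\cup(Q-v).$$

Suppose $W$ contains a minimal path $P'$. Since $P'\not\subseteq P\cap T$, it meets $Q$. By (P), the set $(Q\cap T)\cup(P'\cap U)$ is a path. It lies in $Q-v$, contradicting the minimality of $Q$.

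Otherwise some minimal cut $K'$ avoids $W$. It meets $Q$, so $v\in K'\cap K$. By (K), the set $(K'\cap T)\cup(K\cap U)$ is a cut. But it avoids the path $P$, a contradiction. ∎

The last lemma abstracts Example 2.

**Lemma 3.6.** *If $\phi=f\wedge g$ or $\phi=f\vee g$, and $g$ is not a backup hierarchy, then statements 3 and 4 of Theorem 3.1 fail.*

*Proof.* Let $a,b$ share a minimal cut $K$ of $g$, with neither covering the other. Give all other agents cost $2$. Write $G(A)$ for the failure probability of $g$ after repairs $A\subseteq\{a,b\}$, and put
$$\alpha=G(b)-G(ab),\qquad\beta=G(a)-G(ab),\qquad d=G(\emptyset)-G(a)-G(b)+G(ab).$$

Take a full-support product prior on $U$ close to the point mass on $U\setminus K$. Then $d$ is close to $1$. Some minimal cut contains $a$ but not $b$, so $\alpha>0$, and similarly $\beta>0$. Since $\alpha$ is proportional to $q_a$ and $\beta$ does not depend on $q_a$, a perturbation ensures $\alpha\ne\beta$. Name the agents so that $\alpha<\beta$. Note that $G(a)-G(b)=\beta-\alpha$.

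Call an outcome *live* if $f(Y)=\nu$. By continuity, a full-support product prior on $T$ can give the live outcomes any total probability $\lambda\in(0,1)$. At a live outcome, $a$ gains $\alpha+d$ by repairing alone and $\alpha$ alongside $b$. The corresponding gains of $b$ are $\beta+d$ and $\beta$. At other outcomes nobody gains or repairs. The prior gains are $\lambda$ times the live gains.

*Statement 3.* Choose $\lambda$, and then the costs, so that
$$\frac{\alpha}{\alpha+d}<\lambda<\frac{\beta}{\beta+d},\qquad \alpha<C_a<\lambda(\alpha+d),\qquad \max\{\lambda(\beta+d),\beta-\alpha\}<C_b<\beta .$$
In the prior game, doing nothing is strictly dominant for $b$, and the unique equilibrium is $\{a\}$. At a live outcome, repair is strictly dominant for $b$, and the unique equilibrium is $\{b\}$. Thus $\mathrm{VoI}_b=\lambda(\beta-\alpha-C_b)<0$.

*Statement 4.* Choose instead
$$\frac{\beta}{\beta+d}<\lambda<1,\qquad\lambda\alpha<C_a<\alpha,\qquad\beta<C_b<\lambda(\beta+d).\tag{1}$$
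Now $\{b\}$ is a prior equilibrium, and $\{a\}$ is the unique equilibrium at a live outcome. The expected failure probability rises by $\lambda(\beta-\alpha)>0$. ∎

*Proof of Theorem 3.1.* **1 implies 2, 4 and 5.** Let $S$ be a prior equilibrium. By Lemma 3.3, each posterior game has an equilibrium that improves on $S$. Let $S_Y$ be one with the least failure probability. Averaging over $Y$ gives 2 and 4.

For 5, pay each $i\in S_Y$ who repairs an amount $\epsilon/n$ if the set of repairers is exactly $S_Y$, and $2$ otherwise. Pay nothing else. Since $C_i\le\Delta_i^Y(S_Y)\le1$, repair is strictly dominant for these agents. The subsidized equilibria are therefore the completions of $S_Y$, and $S_Y$ is one of them.

Any other completion $B$ contains some $j\notin S_Y$, so $F^Y(B)\le F^Y(B-j)-C_j<F^Y(S_Y)$. Lemma 3.3 would then give an equilibrium that improves on $S_Y$, hence on $S$, and has smaller failure probability. This contradicts the choice of $S_Y$.

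**5 implies 2.** Some family $(S_Y)$ of subsidized equilibria recurs along a sequence $\epsilon\to0$. Payments are non-negative and total at most $\epsilon$ at $S_Y$. Without them, no deviation from $S_Y$ gains more than $\epsilon$, and $\mathrm{VoI}_i\ge-\epsilon$. Now let $\epsilon\to0$.

**2 implies 3** by definition.

**Each of 3 and 4 implies 1.** Assume $T\ne N$. Suppose $i$ is critical at $Y\cup Z$ and $Y'\cup Z'$ but not at $Y'\cup Z$. Take a full-support product prior with $\Pr[X=Y\cup Z]>1/2$. Then
$$0<\Delta_i^{Y'}(\{i\})<\tfrac12<\Delta_i(\{i\}),$$
so Lemma 3.4 refutes both 3 and 4. Hence Lemma 3.5 applies, and $\phi=f\wedge g$ or $\phi=f\vee g$. By Lemma 3.6, $g$ is a backup hierarchy. ∎

**Remark 1.** The proof of safety uses only the independence of $X\cap T$ and $X\cap U$. In particular, full inspection is safe under arbitrarily correlated failures. The counterexamples in the proof have $0<p_i<1$ and rest on strict inequalities, so they persist under small changes of all parameters.

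### 3.3 Choosing what to inspect

**Corollary 3.7.** *Every single-component inspection is safe if and only if the system is a series system or a parallel system. In a $k$-out-of-$n$ system with $1<k<n$, only the full inspection is safe.*

*Proof.* Series and parallel systems are structured for every $T$. Conversely, if $\{t\}$ is safe then it is a cut or a path. Cuts meet paths, so either all singletons are cuts or all are paths. For the second claim, any two components share both a minimal path and a minimal cut, so every partial inspection is crossed by both. ∎

An unsafe inspection can always be made safe by enlarging it, and the best enlargement is easy to find. The proof is in Appendix A.

**Theorem 3.8.** *Given the list of minimal cuts of $\phi$ and a nonempty set $R\subseteq N$, a smallest safe inspection containing $R$ can be computed in polynomial time.*

## 4 Global equilibria and imperfect inspections

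### 4.1 Safety under global equilibria

Suppose the agents coordinate on a global equilibrium by themselves. This can shift a repair onto an agent who previously paid nothing, so fewer inspections are harmless. Call $\phi$ *staged* if its minimal cuts, called *stages*, are pairwise disjoint. Such a system is a series arrangement of parallel blocks.

**Theorem 4.1.** *Suppose $\phi$ is staged, and either it has one stage or $T$ is a union of stages. If costs are distinct within each stage, then every choice of global prior and posterior equilibria gives $\mathrm{VoI}_i\ge0$ for all $i$. For every other pair $(\phi,T)$, there is an instance with pairwise distinct costs in which some agent has negative VoI under every choice of global equilibria.*

The two-agent series theorem of [LBBP21] is the case of two one-element stages. The proof, in Appendix B, reduces the remaining structured pairs to two systems on three components.

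### 4.2 Safety with imperfect tests

Now let the test of $j\in T$ raise a false alarm on a working component with probability $\eta_j$, and pass a broken component with probability $\zeta_j$. Errors are independent, and $\eta_j+\zeta_j<1$. Let $T_0$ be the set of $j\in T$ with $\eta_j+\zeta_j>0$. Safety is defined as before, with the test results as the outcome.

**Theorem 4.2.** *Let $n\ge2$ and $T_0\ne\emptyset$. The inspection is safe if and only if*

- *(i) no test passes a broken component,*
- *(ii) $\{j\}$ is a path for every $j\in T_0$, and*
- *(iii) $T=N$, or $\phi=f\vee g$ with $g$ a backup hierarchy on $U$.*

Thus the safety of full inspection depends on its accuracy. In a series system, for example, every positive error rate is harmful in some instance. The proof is in Appendix B.

## 5 Discussion

Once equilibrium selection is handled, information avoidance in maintenance games is caused by partial or inaccurate inspection. A central agent can remove it by inspecting more, and the layout of the system determines exactly how much more. The same remedy fails in cost-sharing games, where Example 3 of [BPS24] shows that full revelation can hurt.

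Our results concern pure equilibria and inspection sets fixed in advance. We leave open the characterization of safe adaptive policies, which choose the next component after seeing earlier results. It would also be useful to know the largest loss that a given unsafe inspection can cause, since this would allow further inspection to be traded against subsidy.

## Appendix

## A Additional proof from Section 3

*Proof of Theorem 3.8.* Form two graphs on $N$. The first joins components that share a minimal cut, and the second joins those that share a minimal path.

The second graph can be computed by the following special case of a criterion in [BGH98]. Components $i\ne j$ share a minimal path exactly when there are minimal cuts $K,K'$ such that $i\in K\setminus K'$, $j\in K'\setminus K$, and $(K\cup K')\setminus\{i,j\}$ is not a cut. Given the path, choose minimal cuts meeting it only in $i$ and only in $j$. Conversely, the complement of $(K\cup K')\setminus\{i,j\}$ contains a minimal path, which must contain $i$ and $j$.

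Call the connected components of the two graphs *series blocks* and *parallel blocks*. The system is the series composition of systems on its series blocks, and the parallel composition of systems on its parallel blocks. In both cases, the minimal cuts of a block are the nonempty intersections of the minimal cuts of $\phi$ with that block. By Theorem 3.1, $T$ is safe exactly when $U$ is empty or is a union of blocks of one kind whose composition is a hierarchy.

A series composition is a hierarchy exactly when each block is. A parallel composition is a hierarchy exactly when each block is and at most one block has several components. Sufficiency follows from Proposition 2.1. For necessity, covering within a block is unchanged by composition. Moreover, components $a,b$ of different parallel blocks share a minimal cut. If $a$ covers $b$, then $a$ lies in every minimal cut of its block, so $\{a\}$ is a path and is the whole block.

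Call a block *eligible* if it is a hierarchy and avoids $R$. One candidate for $U$ is the union of the eligible series blocks. The other is the union of the eligible one-element parallel blocks and a largest remaining eligible parallel block, if there is one. The larger candidate is optimal. ∎

## B Proofs from Section 4

A *restriction* of a system fixes the states of some of its components.

**Lemma B.1.** *A system that is not staged has a restriction to three components that equals $x_a\vee(x_b\wedge x_c)$ or the majority of $x_a,x_b,x_c$.*

*Proof.* Fixing $x_j=1$ keeps exactly the minimal cuts avoiding $j$. Fixing $x_j=0$ turns each minimal cut $K\ni j$ into the minimal cut $K-j$. It leaves a minimal cut $K'\not\ni j$ minimal unless $L-j\subsetneq K'$ for some minimal cut $L\ni j$.

Take a restriction with the fewest free components that has two distinct intersecting minimal cuts. Any two such cuts together contain all free components, since otherwise we could fix a component to $1$. They share only one component, since otherwise we could fix a shared one to $0$.

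Let $K\cap K'=\{a\}$, and suppose $K$ has two further elements $j,j'$. Fixing $x_j=0$ must destroy the minimality of $K'$, so $L-j\subseteq K'$ for some minimal cut $L\ni j$. Here $L\neq\{j\}$, because $K$ is minimal. Thus $L$ and $K'$ are distinct, intersect, and both miss $j'$, a contradiction.

By symmetry, $K=\{a,b\}$ and $K'=\{a,c\}$. The only other possible minimal cut is $\{b,c\}$, which gives the two stated systems. ∎

*Proof of Theorem 4.1.* (Sufficiency.) Call the cheapest agent of a stage its *leader*. An equilibrium contains at most one agent from each stage. Replacing a repairing non-leader by its leader preserves equilibrium and lowers the social cost. So global equilibria consist of leaders.

Let $S$ be a global prior equilibrium and fix $Y$. The pair $(\phi,T)$ is structured, so Lemma 3.3 gives an equilibrium $D$ that improves on $S$. A non-leader $j\in D$ is not in $S$, so $C_j+F^Y(D)\le F^Y(S)$. Replacing $j$ by its cheaper leader therefore preserves the improvement. We may thus assume that $D$ consists of leaders.

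We now use the standard largest-equilibrium argument for strategic complements [MR90]. Let $\rho_K$ be the posterior probability that all of stage $K$ is broken. For a set $A$ of leaders, and $i\in A$ in stage $K_i$,
$$\Delta_i^Y(A)=\rho_{K_i}\prod_{K\cap A=\emptyset}(1-\rho_K),$$
which is nondecreasing in $A$.

Let $M$ be the union of all leader sets in which no repairer wants to stop. By monotonicity, $M$ has the same property. No other leader wants to join, as otherwise adding it would give a larger such set. No non-leader wants to join either, since its gain is zero or equals that of its cheaper, non-repairing leader. So $M$ is an equilibrium containing every equilibrium $A$ of leaders.

The set $M$ improves on each such $A$, because for $i\in M\setminus A$ we have $C_i+F^Y(M)\le F^Y(M-i)\le F^Y(A)$. Hence every global posterior equilibrium gives each agent the same cost as $M$. Since $M$ improves on $D$ and $D$ improves on $S$, averaging over $Y$ proves the claim.

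(Necessity.) If $(\phi,T)$ is not structured, use the counterexample to statement 3 of Theorem 3.1, with the costs perturbed to be distinct. This covers staged systems with several stages of which $T$ splits one, since these have both a crossing minimal cut and a crossing minimal path.

It remains to treat structured pairs where $\phi$ is not staged. Take $a,b,c$ from Lemma B.1. Realize the restriction by giving the other components probabilities $0$ or $1$, and give their owners distinct costs above $1$.

*Case 1: majority.* Majority has no series or parallel decomposition, so the triple lies within $T$ or within $U$. By Proposition 2.1, a restriction of a hierarchy is a read-once formula, which majority is not. So $a,b,c\in T$. Set $q_a=q_b=1/4$, $q_c=1$, $\mu=1/16$ and
$$(C_a,C_b,C_c)=(1.2\mu,\ 1.3\mu,\ 1.1\mu).$$

The set $\{a,b\}$ is an equilibrium of social cost $2.5\mu$. In $\{a,c\}$ and $\{b,c\}$, the agent other than $c$ gains only $\mu$, so these are not equilibria. Neither is $\{a,b,c\}$. With at most one repair, the failure probability is at least $\mu$ and the social cost is at least $3\mu$. So $\{a,b\}$ is the only global equilibrium, and $c$ has cost zero.

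With positive probability, $a$ is found working and $b,c$ broken. The only global equilibrium is then $\{c\}$, so $\mathrm{VoI}_c<0$.

*Case 2: $x_a\vee(x_b\wedge x_c)$.* If $T$ meets the triple, name $b$ and $c$ so that $a\in T$ or $b\in T$, and put $\lambda=1$. Otherwise the triple is a restriction of $g$. In that case, reset the prior on $T$ so that $f$ equals one component $x_t$ with $p_t=1/2$, and put $\lambda=1/2$. Set $q_a=q_c=1/2$, $q_b=1/4$, $\mu=\lambda/8$ and
$$(C_a,C_b,C_c)=(2\mu,\ 1.5\mu,\ 0.25\mu).$$

In the prior game, $a$ gains $2.5\mu$ by repairing alone, so $\{a\}$ is an equilibrium. It is the only one containing $a$. Agent $b$ gains at most $\mu$ and never repairs. Any other equilibrium therefore has failure probability at least $F(\{a\})+\mu$. As $n\mu>C_a$, the only global equilibrium is $\{a\}$, and $b$ has cost $F(\{a\})$.

In every posterior equilibrium, $b$ has cost at least $F^Y(\{a\})$. It suffices to find one outcome of positive probability at which this is strict. If $\lambda=1$, take the outcome where all inspected members of the triple are broken. If $\lambda=1/2$, take the outcome with $f(Y)=\nu$.

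At this outcome both members of $\{b,c\}$ gain at least $2\mu$, so $\{b,c\}$ is an equilibrium. It has failure probability $F^Y(\{a\})$ and total repair cost $1.75\mu<C_a$. Thus no global equilibrium contains $a$. In a global equilibrium, either $b$ pays for a repair, or both $a$ and $b$ are unrepaired and the failure probability exceeds $F^Y(\{a\})$. Hence $\mathrm{VoI}_b<0$. ∎

*Proof of Theorem 4.2.* (Necessity.) Assume the inspection is safe. By Lemma 3.4, no outcome can lower the gain of a lone repairer to a smaller positive value.

(i) Suppose $\zeta_j>0$. Fix the other components so that $\phi=x_j$, and let $p_j=1/2$. A pass lowers the gain of $j$ from $1/2$ to $\zeta_j/(\zeta_j+1-\eta_j)\in(0,1/2)$, a contradiction.

(ii) Let $j\in T_0$, so that $\eta_j>0$. Suppose $j$ lies in a minimal path $P$ with another component $i$. Let $p_j=1/2$, let $P\setminus\{i,j\}$ surely work, and let all other components be surely broken. An alarm on $j$ lowers the gain of $i$ from $1/2$ to $\eta_j/(1+\eta_j)\in(0,1/2)$, a contradiction.

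(iii) Let $T\ne N$ and fix $j\in T_0$. Suppose a minimal path $P$ contains $t\in T$ and $u\in U$. By (ii), $P$ avoids $T_0$. Let $p_t=p_u=1/2$, let the rest of $P$ surely work, and let all other components be surely broken. A pass on $t$ lowers the gain of $j$ from $3/4$ to $1/2$, a contradiction. Thus $\phi=f\vee g$.

Suppose $g$ is not a hierarchy. Use the prior on $U$ from Lemma 3.6, and let $T-j$ be surely broken. Let $\lambda$ be the probability of an alarm on $j$, and let $q'$ be the probability that $j$ is broken given an alarm. For $A\subseteq\{a,b\}$, the failure probability is $\lambda q'G(A)$ before the test, $q'G(A)$ after an alarm, and zero after a pass.

Choosing $q_j<1$ close to $1$ puts $\lambda$ in the range (1). Take $C_a$ and $C_b$ from (1), multiplied by $q'$, and give the other agents cost $2$. Starting from the prior equilibrium $\{b\}$, the expected failure probability strictly rises. So $\mathrm{VoI}_j<0$, a contradiction.

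(Sufficiency.) Let $S$ be a prior equilibrium. If some test in $T_0$ passes, the system surely works by (i) and (ii). The empty set is then an equilibrium with zero costs.

Otherwise all tests in $T_0$ raise alarms. Let this event have probability $\lambda>0$. Conditioning on it gives a product prior whose failure function $F'$ satisfies $F=\lambda F'$. Consequently $C_i\le\Delta_i(S)\le\Delta_i'(S)$ for all $i\in S$.

What remains is a perfect inspection of $T_1=T\setminus T_0$ under this new prior, and $S$ is supported for it. By (ii) and (iii), $\phi=f_1\vee g_1$, where $f_1$ is a system on $T_1$ and
$$g_1=g\vee\bigvee_{j\in T_0}x_j$$
is a hierarchy by Proposition 2.1. Here we take $g=0$ if $U$ is empty and $f_1=0$ if $T_1$ is empty. The proofs of Lemmas 3.2 and 3.3 apply unchanged in the latter case.

So every posterior game has an equilibrium that improves on $S$. Averaging over the test results gives $\mathrm{VoI}_i\ge0$ for all $i$. ∎
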